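\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\stat}{\mathcal{I}_{n,\gamma,\nu}}

\title{The Hankel transform change point test -- the replacement approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Luki\'c and Milo\v{s}evi\'c on the limiting null distribution of their change point statistic for matrix-valued data. The square root of the statistic is a maximum of norms of weighted sums in a Hilbert space. We replace the summands, one at a time, by Gaussian ones, for which the statistic is exactly the limiting functional evaluated on a grid. The proof covers all weights $\gamma\in(0,1]$ and invokes no central limit theorem or invariance principle. It needs neither a truncation of the spectrum nor a separate treatment of the ends of the sample.
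\end{abstract}

\section{Introduction}\label{sec::intro}
The question of whether a sequence of observations keeps the same distribution arises in finance, genetics and medicine, and it has been studied by parametric \cite{chen} as well as nonparametric methods \cite{brodsky}. A common nonparametric test splits the sample at every possible position and takes the largest weighted two-sample distance between the two parts. Hu\v{s}kov\'a and Meintanis \cite{HM} measured this distance by empirical characteristic functions. Luki\'c and Milo\v{s}evi\'c \cite{LM} treated positive definite random matrices by means of empirical Hankel transforms. Their main theorem expresses the null limit through a series of squared Brownian bridges.

The proof in \cite{LM} splits the statistic into four terms, one of which is made of degenerate $U$-statistics. It then combines repeated applications of the H\'ajek--R\'enyi inequality with a spectral truncation and Donsker's theorem. The recent paper \cite{LM26} follows the same method. Another known route regards the transforms as elements of a Hilbert space, as is usual for kernel two-sample tests \cite{gretton}, so that the problem becomes one of a change in the mean. Boniece, Horv\'ath and Trapani \cite{BHT} take this route for closely related weighted statistics of dependent data. For independent data, one can finish by quoting the infinite-dimensional invariance principle \cite{kuelbs} together with a weighted maximal inequality, or by quoting the H\"olderian invariance principle \cite{RS}. Either explicitly or inside the quoted theorem, these arguments have three tasks:
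\begin{enumerate}[label=\arabic*)]
\item reducing the problem to finitely many dimensions;
\item proving a functional limit theorem, including tightness;
\item controlling the splits near the ends of the sample, where the weight is unbounded.
\end{enumerate}

We show that a single Taylor estimate makes all three unnecessary. The tool is not new. It is Lindeberg's replacement method \cite{lindeberg} applied to a smooth maximum, an idea we take from Chatterjee \cite[Theorem 1.4]{chatterjee}, who illustrated it on the maximum of a real random walk. The smooth maximum also underlies the Gaussian approximations of \cite{CCK}, which have been adapted to coordinatewise CUSUM statistics in \cite{YC} and to maxima of $L^2$ norms in \cite{DKV}. Our contribution is to observe that a crude form of this method, which we prove in full, gives the whole theorem of \cite{LM}. The reason is that the derivatives of a smoothed Hilbert norm do not depend on the dimension, while the weight enters only through one elementary sum.

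Section \ref{sec::teststat} recalls the statistic and the two classical formulas for Bessel functions that we need. Section \ref{sec::asym} contains the theorem, its proof, and the correction of a misprint in the original statement. For simulations and data examples, we refer to \cite{LM}.

\section{The test statistic}\label{sec::teststat}
All matrices are real and of size $m\times m$. We write $x>0$ if $x$ is symmetric and positive definite, $x'$ for the transpose, and $\etr(x)=\exp(\tr x)$. Following \cite{LM}, we write $X\overset{OID}{=}Y$ if $X$ has the same distribution as $HYH'$ for some orthogonal matrix $H$. For independent positive definite random matrices $X_1,\dots,X_n$, the null hypothesis is
\begin{equation*}
H_0:\ X_1\overset{OID}{=}X_2\overset{OID}{=}\dots\overset{OID}{=}X_n.
\end{equation*}

Fix a real order $\nu>\frac12(m-2)$ and put $\alpha=\nu+\frac12(m+1)$. Let $\Gamma_m$ be the multivariate Gamma function and $A_\nu$ the Bessel function of the first kind of matrix argument. The standard Wishart probability measure and the normalized Bessel function of two matrix arguments are
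\begin{equation*}
dW(T)=\frac{(\det T)^\nu\etr(-T)}{\Gamma_m(\alpha)}\,dT,\qquad
J_\nu(T,x)=\Gamma_m(\alpha)\int_{O(m)}A_\nu(THxH')\,dH,
\end{equation*}
where $dH$ is the Haar probability measure on the orthogonal group.

\begin{definition}[\cite{HR,LM}]
For $1\le k<n$, the empirical orthogonal Hankel transforms of the two parts of the sample are
\begin{equation*}
\tilde{\mathcal H}_{k,\nu}(T)=\frac1k\sum_{i=1}^kJ_\nu(T,X_i),\qquad
\tilde{\mathcal H}^0_{n-k,\nu}(T)=\frac1{n-k}\sum_{i=k+1}^nJ_\nu(T,X_i),
\end{equation*}
and the test statistic is
\begin{equation*}
\stat=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^\gamma\frac{k(n-k)}{n}
\int_{T>0}\Big(\tilde{\mathcal H}_{k,\nu}(T)-\tilde{\mathcal H}^0_{n-k,\nu}(T)\Big)^2dW(T).
\end{equation*}
\end{definition}

The function $A_\nu$ is continuous and depends only on the eigenvalues of its argument. Herz's matrix versions of the Poisson and Weber integrals \cite{herz} give, for $T,x,y>0$,
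\begin{equation*}
|A_\nu(Tx)|\le\frac1{\Gamma_m(\alpha)},\qquad
\int_{T>0}A_\nu(Tx)A_\nu(Ty)(\det T)^\nu\etr(-T)\,dT=\etr(-x-y)A_\nu(-xy);
\end{equation*}
see \cite[(2.13) and (2.15)]{HR}. Let $\HH$ be the real separable Hilbert space $L^2(W)$, and put $\varphi(x)=J_\nu(\cdot,x)$. Averaging the two formulas over the orthogonal conjugates of $x$ and $y$, we get
\begin{equation}\label{feature}
\|\varphi(x)\|\le1,\qquad
\langle\varphi(x),\varphi(y)\rangle=q(x,y):=\etr(-x-y)J_\nu(-x,y).
\end{equation}
The map $\varphi$ is continuous by dominated convergence, and $\varphi(HxH')=\varphi(x)$ for every orthogonal $H$ by the invariance of the Haar measure.

\section{Asymptotic results}\label{sec::asym}
Assume $H_0$, let $F$ be the distribution of $X_1$, and put
\begin{align*}
\sigma^2&=Eq(X_1,X_1)-Eq(X_1,X_2),\\
\tilde q(x,y)&=q(x,y)-Eq(x,X_1)-Eq(X_1,y)+Eq(X_1,X_2).
\end{align*}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the nonzero eigenvalues, counted with multiplicity, of the integral operator on $L^2(F)$ with kernel $\tilde q$. They are positive, as we shall see. Sums over $j$ run over this list, which may be finite.

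\begin{theorem}[Luki\'c and Milo\v{s}evi\'c {\cite[Theorem 1]{LM}}]\label{main}
Let $X_1,X_2,\dots$ be independent positive definite random matrices satisfying $H_0$, and let $\gamma\in(0,1]$. As $n\to\infty$, the statistic $\stat$ converges in distribution to the almost surely finite random variable
\begin{equation*}
L=\sup_{t\in(0,1)}(t(1-t))^\gamma\Big|\sigma^2+\sum_j\lambda_j\Big(\frac{B_j^2(t)}{t(1-t)}-1\Big)\Big|,
\end{equation*}
where $B_1,B_2,\dots$ are independent Brownian bridges.
\end{theorem}

\begin{proof}
We first restate the ingredients of $L$ in terms of $\HH$. Put $\mu=E\varphi(X_1)$ and $Y_i=\varphi(X_i)-\mu$. By $H_0$ and the invariance of $\varphi$, the $Y_i$ are independent, identically distributed and centered. By \eqref{feature},
\begin{equation*}
\|Y_i\|\le2,\qquad E\|Y_i\|^2=\sigma^2\le1,\qquad
\tilde q(x,y)=\langle\varphi(x)-\mu,\varphi(y)-\mu\rangle.
\end{equation*}
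Define $R:\HH\to L^2(F)$ by $(Rz)(x)=\langle\varphi(x)-\mu,z\rangle$, so that $R^*f=E(f(X_1)Y_1)$. Then $RR^*$ is the integral operator with kernel $\tilde q$, and $\Sigma=R^*R$ is the covariance operator of $Y_1$, which is positive and has trace $\sigma^2$. The operators $RR^*$ and $R^*R$ have the same nonzero eigenvalues, with the same multiplicities. Hence $\Sigma=\sum_j\lambda_j\langle\cdot,e_j\rangle e_j$ for some orthonormal $e_j\in\HH$, and $\sum_j\lambda_j=\sigma^2$. The constants in $L$ therefore cancel:
\begin{equation}\label{limit}
L=\sup_{t\in(0,1)}Q(t),\qquad Q(t)=(t(1-t))^{\gamma-1}\sum_j\lambda_jB_j^2(t).
\end{equation}

The rest of the argument has three steps.

In Step (I), we write the statistic in terms of weighted sums of the $Y_i$ and bound the weights.

In Step (II), we find the limit when the $Y_i$ are replaced by Gaussian elements.

In Step (III), we show that this replacement does not change the limit.

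\medskip
\noindent\underline{Step (I):} Put $t_k=k/n$. Since
\begin{equation*}
\tilde{\mathcal H}_{k,\nu}-\tilde{\mathcal H}^0_{n-k,\nu}
=\frac1{nt_k(1-t_k)}\sum_{i=1}^n(\mathbf 1\{i\le k\}-t_k)Y_i,
\end{equation*}
we have
\begin{equation}\label{cusum}
\stat=\max_{1\le k<n}\Big\|\sum_{i=1}^na_{ki}Y_i\Big\|^2,\qquad
a_{ki}=\frac{\mathbf 1\{i\le k\}-t_k}{\sqrt n\,(t_k(1-t_k))^{(1-\gamma)/2}}.
\end{equation}
If $i\le k$, then $a_{ki}^2=n^{-1}t_k^{\gamma-1}(1-t_k)^{\gamma+1}\le n^{-\gamma}i^{\gamma-1}$. Symmetrically, if $i>k$, then $a_{ki}^2\le n^{-\gamma}(n+1-i)^{\gamma-1}$. Thus the numbers $b_i=\max_k|a_{ki}|$ are at most $n^{-\gamma/2}$, and
\begin{equation}\label{cubes}
\sum_{i=1}^nb_i^3\le n^{-\gamma/2}\cdot2n^{-\gamma}\sum_{i=1}^ni^{\gamma-1}\le\frac2\gamma\,n^{-\gamma/2}.
\end{equation}

\medskip
\noindent\underline{Step (II):} Take $B_j(t)=V_j(t)-tV_j(1)$, where the $V_j$ are standard Wiener processes, independent of each other and of the sample. For each $n$, the elements
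\begin{equation*}
G_i=\sum_j\sqrt{n\lambda_j}\,\big(V_j(t_i)-V_j(t_{i-1})\big)e_j,\qquad i=1,\dots,n,
\end{equation*}
are independent and centered, have covariance operator $\Sigma$, and satisfy $E\|G_i\|^4\le3\sigma^4\le3$. Summing the increments gives the identity
\begin{equation}\label{grid}
L_n:=\max_{1\le k<n}\Big\|\sum_{i=1}^na_{ki}G_i\Big\|^2=\max_{1\le k<n}Q(k/n).
\end{equation}
In particular, $L_n\le L$. On the other hand, each $B_j$ is continuous, so Fatou's lemma for series gives $\liminf_nQ(\lfloor nt\rfloor/n)\ge Q(t)$ for all $t\in(0,1)$. Hence $L_n\to L$ pathwise.

To see that $L$ is finite, let $S=\sup_{0<t\le1}t^{\gamma-1}V_1^2(t)$. Brownian scaling on the intervals $[2^{-l-1},2^{-l}]$ yields
\begin{equation*}
ES\le\sum_{l=0}^\infty2^{-l\gamma}\,E\max_{1/2\le t\le1}t^{\gamma-1}V_1^2(t)<\infty.
\end{equation*}
For $t\le\frac12$, we have $(t(1-t))^{\gamma-1}B_1^2(t)\le8S$. As $B_1(1-t)$ is again a Brownian bridge, \eqref{limit} gives $EL\le16\sigma^2ES<\infty$.

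\medskip
\noindent\underline{Step (III):} For $u=(u_1,\dots,u_{n-1})\in\HH^{n-1}$, put $\|u\|_\infty=\max_k\|u_k\|$. The smooth function
\begin{equation*}
\Phi(u)=\log\sum_{k=1}^{n-1}\exp\sqrt{1+\|u_k\|^2}
\end{equation*}
satisfies
\begin{equation}\label{softmax}
\|u\|_\infty\le\Phi(u)\le\|u\|_\infty+1+\log n.
\end{equation}

We claim that if $\|v\|_\infty\le1$, then the first three derivatives of $s\mapsto\Phi(u+sv)$ are bounded by an absolute constant. Indeed, let $r_k(s)=(1+\|u_k+sv_k\|^2)^{1/2}$. Differentiating $r_k^2$ three times gives
\begin{equation*}
r_kr_k'=\langle u_k+sv_k,v_k\rangle,\qquad
r_kr_k''=\|v_k\|^2-(r_k')^2,\qquad
r_kr_k'''=-3r_k'r_k'',
\end{equation*}
so $|r_k'|\le1$, $|r_k''|\le1$ and $|r_k'''|\le3$. For $Z=\sum_ke^{r_k}$, the ratios $Z'/Z$, $Z''/Z$ and $Z'''/Z$ are therefore at most $7$ in absolute value. The first three derivatives of $\log Z$ are fixed polynomials in these ratios, which proves the claim.

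Fix a smooth function $g:\mathbb R\to\mathbb R$ with compact support, and let $C$ denote constants that depend only on $g$. For $\varepsilon\in(0,1]$, put $h(u)=g(\varepsilon\Phi(u/\varepsilon))$. By \eqref{softmax},
\begin{equation}\label{approx}
|h(u)-g(\|u\|_\infty)|\le C\varepsilon(1+\log n).
\end{equation}
By the claim and the chain rule, the third derivative of $s\mapsto h(u+sv)$ is bounded by $C\varepsilon^{-2}$ when $\|v\|_\infty\le1$. Rescaling $v$ and applying Taylor's formula, we get, for all $u,v\in\HH^{n-1}$,
\begin{equation}\label{taylor}
\big|h(u+v)-h(u)-Dh(u)[v]-\tfrac12D^2h(u)[v,v]\big|\le C\varepsilon^{-2}\|v\|_\infty^3.
\end{equation}

For $y\in\HH$, write $a_iy=(a_{1i}y,\dots,a_{n-1,i}y)$, so that $\|a_iy\|_\infty=b_i\|y\|$. With $U_i=\sum_{l<i}a_lG_l+\sum_{l>i}a_lY_l$, we have the telescoping sum
\begin{equation*}
h\Big(\sum_{i=1}^na_iY_i\Big)-h\Big(\sum_{i=1}^na_iG_i\Big)
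=\sum_{i=1}^n\big(h(U_i+a_iY_i)-h(U_i+a_iG_i)\big).
\end{equation*}
Expand both parts of the $i$th summand around $U_i$ by \eqref{taylor}, and condition on $U_i$, which is independent of $(Y_i,G_i)$. The constant terms cancel, and the linear terms have mean zero. The quadratic terms are $\langle KY_i,Y_i\rangle$ and $\langle KG_i,G_i\rangle$ for a bounded operator $K$ determined by $U_i$, so both have conditional mean $\tr(K\Sigma)$. Only the remainders are left. Hence the expectation of the $i$th summand is, in absolute value, at most
\begin{equation*}
C\varepsilon^{-2}b_i^3\big(E\|Y_i\|^3+E\|G_i\|^3\big)\le C\varepsilon^{-2}b_i^3.
\end{equation*}
We sum these bounds by \eqref{cubes}, and return from $h$ to $g$ by \eqref{approx}. In view of \eqref{cusum} and \eqref{grid}, the result is
\begin{equation}\label{final}
\Big|Eg\big(\sqrt{\stat}\big)-Eg\big(\sqrt{L_n}\big)\Big|
\le C\Big(\varepsilon(1+\log n)+\frac{n^{-\gamma/2}}{\gamma\varepsilon^2}\Big).
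\end{equation}
For $\varepsilon=n^{-\gamma/6}$, the right-hand side tends to zero. Since $L_n\to L<\infty$ almost surely, $Eg(\sqrt{\stat})\to Eg(\sqrt L)$ for every such $g$. Thus $\sqrt{\stat}$ converges in distribution to $\sqrt L$, and squaring gives the theorem.
\end{proof}

In the arXiv version of \cite{LM}, the first term of $\sigma^2$ is printed as $EJ_\nu(-X_1,X_1)$ instead of
\begin{equation*}
Eq(X_1,X_1)=E\big(\etr(-2X_1)J_\nu(-X_1,X_1)\big).
\end{equation*}
This is a misprint, and the corresponding factor is present in the univariate statement \cite[Theorem 1]{LM26}. It cannot be omitted. For $m=1$ and a standard exponential $X_1$,
\begin{equation*}
EJ_\nu(-X_1,X_1)=\sum_{l=0}^\infty\frac{(2l)!\,\Gamma(\nu+1)}{l!\,\Gamma(\nu+1+l)}=\infty,
\end{equation*}
whereas the limit is finite. Similarly, in equation (3) of \cite{LM}, which defines the $\lambda_j$, we read $\tilde q$ for $\tilde q^2$.

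\section*{Conclusion}
The null limit of the Hankel transform change point statistic follows from one replacement argument and the elementary bound \eqref{cubes}. No density or moment condition on the matrices is involved. The proof also gives the shorter form \eqref{limit} of the limit. By \eqref{final}, it compares $\sqrt{\stat}$ with its Gaussian counterpart $\sqrt{L_n}$, on smooth test functions, with an error of order $n^{-\gamma/6}\log n$, uniformly in $F$, $m$ and $\nu$.

We used only that the $\varphi(X_i)$ are bounded, independent and identically distributed elements of a separable Hilbert space, with inner products given by $q$. After rescaling $\varphi$, the same proof therefore covers the univariate Hankel and Laplace statistics of \cite[Theorem 1]{LM26}. It also covers the characteristic function statistic of \cite{HM} with a nonnegative integrable weight function and $\gamma\in(0,1]$.

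\end{document}
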